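# Consistency and Efficiency of Likelihood Estimation in Multivariate Mixtures of Gaussian and Uniform Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixtures of Gaussian distributions and uniform distributions on unknown convex bodies in $\mathbb R^d$ are studied, with known numbers of components and disjoint true supports. Under a constraint on the ratios of component volumes that admits the true parameter, the maximum likelihood estimator is shown to exist for large samples and to be strongly consistent in every dimension. Suppose also that the constraint is inactive at the true parameter. The finite-dimensional part of the estimator is then asymptotically normal, and as efficient as if the supports were known, provided that the convex hull of $n$ uniform points in each support misses an expected volume $o(n^{-1/2})$. This covers all supports for $d\le2$ and polytopes for every $d$. With one uniform component, the condition is also necessary for efficiency at all values of the other parameters. For $d\ge4$ even the Gaussian parameters can fail to be $\sqrt n$-consistent. A second fit, which censors the observations near the estimated boundaries, is efficient for arbitrary convex supports in every dimension.

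Keywords: model-based clustering, noise component, convex support, strong consistency, asymptotic efficiency, Hathaway constraints

## 1 Introduction

This paper starts from a problem left open by Coretto and Hennig (2011). Banfield and Raftery (1993) had proposed to absorb the outliers in a Gaussian mixture by a uniform "noise component" on the convex hull of the data. Coretto and Hennig showed that this is inconsistent for a Gaussian/uniform mixture, and turned to the maximum likelihood (ML) estimator in which the uniform supports are parameters. On the real line, under a bound on the ratios of the scales, they proved existence and strong consistency. They gave no rate or limit law. For multivariate data they suggested hyperrectangles or ellipsoids as supports and left the theory open.

We work in $\mathbb R^d$ and allow arbitrary convex bodies as supports, so that the parameter is infinite-dimensional for $d\ge2$. The numbers of components are known. We assume that the true weights are positive, the true Gaussians distinct and the true supports disjoint. Only ratios of component volumes are constrained, by a bound that admits the true parameter and may tend to zero at a restricted speed.

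Section 2 treats identifiability. Section 3.1 shows that the ML-estimator exists for large $n$ and is strongly consistent (Theorem 2).

The rest of the paper concerns the weights, means, covariance matrices and uniform density levels, when the constraint is inactive at the true parameter. We call an estimator of these *efficient* if it is within $o_P(n^{-1/2})$ of the ML-estimator that knows the supports. Let $r_n(K)$ be the expected volume of the part of $K$ outside the convex hull of $n$ independent uniform points in $K$.

- The ML-estimator is asymptotically normal and efficient if $\sqrt n\,r_n(K)\to0$ for each true support $K$ (Theorem 3).
- With one uniform component, this condition on $K$ is necessary for efficiency at all values of the other parameters (Theorem 4 and Corollary 1). In that model ML is efficient at every parameter exactly when $d\le2$.
- A censored refit is efficient in every dimension, whatever the convex supports (Theorem 5, Section 4).

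Section 5 concludes.

The strongest published consistency results that we know for this model are one-dimensional (Tanaka and Takemura (2006), Tanaka (2009)). The multivariate theory of Coretto and Hennig (2017, 2025) uses eigenvalue constraints, and treats an improper constant noise density and elliptical components respectively. Browne et al. (2012) fit multivariate Gaussian/uniform mixtures by a generalized EM-algorithm. The estimation of a convex set against a background has its own literature, discussed in Section 3.2. Here it is a step towards the mixture parameters.

## 2 Identifiability of multivariate Gaussian/uniform mixtures

### 2.1 Model and notation

Fix $d\ge1$ and $0<q<s$. A convex body is a compact convex subset of $\mathbb R^d$ with nonempty interior, and $|\cdot|$ denotes volume. The model is

$$g(x;\eta)=\sum_{k=1}^q\pi_k\frac{\mathbf 1_{K_k}(x)}{|K_k|}+\sum_{l=q+1}^s\pi_l\,\varphi(x;\mu_l,\Sigma_l).\tag{1}$$

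Here $\pi_j\ge0$, $\sum\pi_j=1$, the $K_k$ are convex bodies, and $\varphi(\cdot;\mu_l,\Sigma_l)$ is a nonsingular Gaussian density. The set of all such $\eta$ is $\Gamma$, with the Hausdorff metric on the bodies. The component densities are called $h_1,\dots,h_s$. A parameter is *regular* if all weights are positive, the Gaussians are distinct and the $K_k$ are pairwise disjoint.

The observations $X_1,X_2,\dots$ are i.i.d. with law $P$ and density $g_0=g(\cdot;\eta^0)$. Note that $g_0$ is bounded and $P|\log g_0|<\infty$. We write $P_n$ for the empirical measure and $L_n(\eta)=nP_n\log g(\cdot;\eta)$. The letters $C,c$ denote positive constants that may change from line to line.

### 2.2 Identifiability

Gaussian mixtures are identifiable (Yakowitz and Spragins (1968)). We need a familiar strengthening.

**Lemma 1.** *If $\varphi_l$ are finitely many distinct Gaussian densities and $Q_l$ are polynomials with $\sum Q_l\varphi_l=0$ on a nonempty open set, then every $Q_l$ is zero.*

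*Proof.* By analyticity the sum vanishes everywhere. For almost every $e\in\mathbb R^d$, the functions $t\mapsto\log\varphi_l(te)$ differ pairwise by nonconstant polynomials. If some of the polynomials $t\mapsto Q_l(te)$ were nonzero, one of the corresponding terms would dominate the others as $t\to\infty$. So each $Q_l$ vanishes on almost every line through the origin. ■

**Theorem 1.** *Let $\eta^0$ be regular. Suppose that $g_0$ equals almost everywhere a positive combination of at most $q$ uniform densities on convex bodies and at most $s-q$ Gaussian densities. Then its terms are those of $\eta^0$, up to order.*

*Proof.* The Gaussian parts agree outside a large ball, so Lemma 1 identifies them term by term. The uniform parts then agree almost everywhere, and the competing bodies have union $\bigcup K_k^0$. This set has $q$ connected components, and each competing body lies in one of them. Hence each $K_k^0$ equals exactly one competing body, and the weights agree. ■

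## 3 Maximum likelihood estimation

### 3.1 Existence and consistency

Hathaway (1985) prevented the likelihood from degenerating by bounding ratios of scales. We bound ratios of the sizes

$$v_k=12^{-d/2}|K_k|\quad(k\le q),\qquad v_l=(\det\Sigma_l)^{1/2}\quad(l>q).$$

For $c_n\in(0,1]$ put

$$\Gamma_n=\{\eta\in\Gamma:\ v_{\min}\ge c_nv_{\max}\}.$$

This constraint is affine invariant. For $d=1$ and constant $c_n$ it is that of Coretto and Hennig (2011). The fitted supports may overlap. With $c^0=v^0_{\min}/v^0_{\max}$, we use the conditions

**(C1)** $c_n\le c^0$ for large $n$, and $\log(1/c_n)=o(n/\log n)$;

**(C2)** $\limsup c_n<c^0$.

Both hold for every $\eta^0$ if $c_n=1/n$, or if $c_n=\exp(-n^a)$ with $0<a<1$, which is the range treated by Tanaka (2009).

The first step counts the observations under the peaks of the density, an idea used by Tanaka and Takemura (2006) and Chen and Tan (2009).

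**Lemma 2.** *Assume (C1). There are constants $C,v_*>0$ such that almost surely, for all large $n$, the following hold.*

*(a) For all $\eta\in\Gamma$ and $M\ge1$,*
$$P_n\log^+\frac{g(\cdot;\eta)}M\le\frac CM+C\frac{\log n}n\log^+\frac C{v_{\min}}.$$

*(b) Every $\eta\in\Gamma_n$ with $L_n(\eta)/n\ge P\log g_0-1$ has $v_{\max}\ge v_*$.*

*Proof.* Ellipsoids form a Vapnik–Chervonenkis class. If $\mathcal S$ is its shatter coefficient, the relative deviation inequality (Boucheron et al. (2005), Theorem 5.1) states that
$$\Pr\Big\{\sup_E\frac{P_n(E)-P(E)}{\sqrt{P_n(E)}}>t\Big\}\le4\mathcal S(2n)e^{-nt^2/4}.$$
Take $t^2=C\log n/n$. By the Borel–Cantelli lemma, almost surely for large $n$,

$$P_n(E)\le C\big(|E|+\log n/n\big)\quad\text{for all ellipsoids }E.\tag{2}$$

*Part A.* The set $\{h_j>t\}$ is convex and has volume at most $1/t$. By John's theorem it lies in an ellipsoid of volume $C/t$. Since $g\le\max h_j$, (2) gives $P_n(g>t)\le C(1/t+\log n/n)$. Also $g\le C/v_{\min}$. Now (a) follows from $P_n\log^+(g/M)=\int_M^\infty P_n(g>t)\,dt/t$.

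*Part B.* By (2), we can fix $\delta>0$ so that, for large $n$, any $s$ ellipsoids of volume $\delta$ contain at most half of the observations. If $v_j$ is small enough, then $h_j\le v_j$ outside such an ellipsoid. For a uniform component this is John's theorem. For a Gaussian one, outside the concentric ellipsoid of volume $\delta$ we have $h_j\le Cv_j^{-1}\exp\{-c(\delta/v_j)^{2/d}\}$.

Thus, if $v=v_{\max}<1$ is small enough, $g\le v$ at half of the observations. By (a) and (C1), for large $n$,
$$\frac{L_n(\eta)}n\le C+C\frac{\log n}n\log^+\frac C{c_nv}+\frac12\log v\le C'+\frac14\log v.$$
This proves (b). ■

**Lemma 3.** *Any sequence $h^{(n)}$ of Gaussian densities, or of uniform densities on convex bodies, has a subsequence along which either the parameters converge to those of a density of the same type, or $P(h^{(n)}>t)\to0$ for every $t>0$.*

*Proof.* Suppose the second alternative fails. For some $t$, along a subsequence, the convex sets $\{h^{(n)}>t\}$ meet a fixed ball in a volume bounded away from zero. Their intersections with it therefore contain balls of a fixed radius. As their volumes are at most $1/t$, the sets are uniformly bounded. In the uniform case Blaschke's selection theorem applies.

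In the Gaussian case the sets are ellipsoids with axes bounded above and below, so the means and eigenvalue ratios are bounded. The size $v$ is at most $C/t$. The volume of the ellipsoid is a constant times $v\{\log(C/(tv))\}^{d/2}$, so $v$ is also bounded away from zero. ■

**Theorem 2.** *Assume (C1). With probability one the following hold.*

*(a) Let $\eta_n\in\Gamma_n$ satisfy $\liminf\{L_n(\eta_n)-L_n(\eta^0)\}/n\ge0$, possibly along a subsequence. Then $\int|g(\cdot;\eta_n)-g_0|\to0$ along it. If $\eta^0$ is regular, then $\eta_n\to\eta^0$ up to relabelling.*

*(b) Let $\eta^0$ be regular. For every neighbourhood $\mathcal N$ of the set of relabellings of $\eta^0$,*
$$\limsup_n\ \sup_{\eta\in\Gamma_n\setminus\mathcal N}\frac{L_n(\eta)-L_n(\eta^0)}n<0.$$
*For all large $n$, $L_n$ attains its maximum on $\Gamma_n$. Every sequence of maximizers $\hat\eta_n$ converges to $\eta^0$ up to relabelling.*

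*Proof.* Since $P$ has a density, $P_n-P\to0$ uniformly over convex sets, almost surely (Ranga Rao (1962)). Fix a sample sequence for which this, Lemma 2 and $P_n\log g_0\to P\log g_0$ hold.

*Part A.* Put $g_n=g(\cdot;\eta_n)$. By Lemma 2(b), $v_{\min}\ge c_nv_*$ for large $n$. So Lemma 2(a) and (C1) give $\limsup P_n\log^+(g_n/M)\le C/M$.

From any subsequence extract a further one along which the weights converge and each component satisfies one alternative of Lemma 3. Let $g^*$ be the weighted sum of the limits of the convergent components. Then $\int g^*\le1$.

We claim that $P_n(|g_n-g^*|>t)\to0$ for each $t>0$. Convergent Gaussians converge uniformly. For convergent bodies $K^{(n)}\to K^*$, uniformity over convex sets gives $P_n(K^{(n)}\triangle K^*)\to0$. For the remaining components it gives $P_n(h^{(n)}>t)\to0$. This proves the claim.

Let $\ell_M(u)=\log\min\{\max(u,1/M),M\}$. This function is bounded and Lipschitz, and $\ell_M(g^*)$ is continuous almost everywhere. As $P_n\to P$ weakly, $P_n\ell_M(g_n)\to P\ell_M(g^*)$. From $\log u\le\ell_M(u)+\log^+(u/M)$ we obtain
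$$P\log g_0\le P\ell_M(g^*)+C/M.$$
Since $g^*$ is bounded, monotone convergence gives $P\log g_0\le P\log g^*$. Together with $\int g^*\le1$, this forces $g^*=g_0$ almost everywhere.

The convergent components converge in $L^1$, and the total weight of the others tends to $1-\int g^*=0$. Hence $g_n\to g_0$ in $L^1$. If $\eta^0$ is regular, Theorem 1 shows that all $s$ components and weights converge to the true ones. This proves (a).

*Part B.* If the inequality in (b) failed, a subsequence outside $\mathcal N$ would contradict (a). Take $\mathcal N$ compact. For large $n$ we have $\eta^0\in\Gamma_n$, so the supremum over $\Gamma_n$ equals that over the compact set $\Gamma_n\cap\mathcal N$. It is attained, because volume is continuous and $K\mapsto\mathbf 1_K(x)$ is upper semicontinuous. The last assertion follows from (a). ■

**Remark 1.** For $d=1$, constant $c_n$ and regular $\eta^0$, this recovers the strong consistency proved by Coretto and Hennig. Their existence result holds for every sample with $s+1$ distinct points, whereas ours is asymptotic.

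### 3.2 Observations near the boundary of a convex body

With the other parameters fixed, fitting a support resembles the excess mass problem of Hartigan (1987) and Polonik (1995). For convex sets observed with noise, Brunel (2013) and Han (2021) give worst-case rates, and Brunel also treats polytopes by model selection. Feng et al. (2021) prove adaptation of the log-concave ML-estimator to polytopes for $d\le3$. We need a bound that depends on the given body. It rests on Macbeath regions and the covering technique of Ewald et al. (1970) and Bárány and Larman (1988).

In this subsection $K_0$ is a convex body with $0$ in its interior and gauge $p(x)=\inf\{t>0:x\in tK_0\}$. Constants may depend on $K_0$. We use polar coordinates $x=ty$, $y\in\partial K_0$, in which Lebesgue measure is $d\,t^{d-1}\,\mathrm dt\,\nu(\mathrm dy)$ for a finite measure $\nu$. For $x\in K_0$ put
$$B_x=(K_0-x)\cap(x-K_0),\qquad m(x)=|B_x|,\qquad w(\varepsilon)=|\{x\in K_0:m(x)\le\varepsilon\}|.$$
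Let $\operatorname{cap}(x)$ be the least volume of $K_0\cap H$ over closed half-spaces $H\ni x$.

We use two results of Bárány and Larman (1988), both elementary for $d=1$.

- **(BL1)** $m(x)/2\le\operatorname{cap}(x)\le Cm(x)$, and $r_n(K_0)$ has the same order as $|\{x\in K_0:\operatorname{cap}(x)\le|K_0|/n\}|$.
- **(BL2)** $r_n(K_0)=O(n^{-2/(d+1)})$. This is the exact order for ellipsoids. For polytopes the order is $(\log n)^{d-1}/n$.

**Lemma 4.** *(a) If $x\in\operatorname{int}K_0$, $0<r<1$ and $x'\in x+rB_x$, then $(1-r)B_x\subset B_{x'}\subset(1+r)B_x$.*

*(b) If $x=(1-t)y$ with $y\in\partial K_0$ and $0<t\le1/2$, then $ty\in B_x$. Moreover $|p(x+z)-p(x)|\le rt$ for $z\in rB_x$ and $0<r\le1$.*

*(c) $w(u\varepsilon)\le Cu\,w(\varepsilon)$ for all $u\ge1$ and all small $\varepsilon$. Consequently $r_n(K_0)$ has the same order as $w(a/n)$ for each fixed $a>0$.*

*Proof.* (a) Write $x'=x+rb$ with $b\in B_x$. The inclusions follow from convexity and the identities
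$$x'\pm(1-r)z=r(x+b)+(1-r)(x\pm z),\qquad x\pm\frac z{1+r}=\frac{(x'\pm z)+r(x-b)}{1+r}.$$

(b) Both $y$ and $(1-2t)y$ lie in $K_0$. As $p(x\pm z/r)\le p(x)+t$, convexity gives $p(x\pm z)\le p(x)+rt$. Finally, $p(x+z)\ge2p(x)-p(x-z)$.

(c) Let $x$ be as in (b), and let $x_\theta=(1-\theta t)y$ with $0<\theta<1$. By (a) and (b), $B_{x_\theta}\subset2B_x$. Take a linear functional that is at most $1$ on $K_0$ and equals $1$ at $y$. Its absolute value is at most $\theta t$ on $B_{x_\theta}$. So the translates $B_{x_\theta}+2j\theta ty$, for integers $0\le j\le1/\theta$, have disjoint interiors. They lie in $4B_x$, whence $m(x_\theta)\le4^d\theta\,m(x)$.

On $K_0/2$ we have $m\ge\varepsilon_0:=2^{-d}m(0)$. If $u\varepsilon<\varepsilon_0$, take $\theta=4^{-d}/u$. The map $x\mapsto x_\theta$ sends $\{m\le u\varepsilon\}$ into $\{m\le\varepsilon\}$ and multiplies volumes by at least $\theta$. Hence $w(u\varepsilon)\le4^du\,w(\varepsilon)$.

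If $u\varepsilon\ge\varepsilon_0\ge2\varepsilon$, use $w(u\varepsilon)\le|K_0|\le Cw(\varepsilon_0/2)$ and the case just proved. The last assertion follows from (BL1). ■

Call a convex body $K$ *admissible* if $\frac12K_0\subset K\subset\frac32K_0$. Then $K\triangle K_0\subset S\cup\partial K_0$, where $S=\{x:0<|p(x)-1|\le1/2\}$.

**Lemma 5.** *There are points $x_i\in\operatorname{int}K_0$ and a countable Borel partition $(S_i)$ of $S$ such that, with $B_i=B_{x_i}$ and $m_i=m(x_i)$:*

*(a) $S_i\subset x_i+17B_i$;*

*(b) $\sum_im_ie^{-am_i}\le C\int_{K_0}e^{-ca\,m(x)}\mathrm dx$ for all $a>0$;*

*(c) for admissible $K$, the sum of the $m_i$ over those $i$ for which $S_i$ meets $K\triangle K_0$ is at most $C|K\triangle K_0|$.*

*Proof. Part A.* Choose a maximal family of points $x_i$ in $\{23/24\le p<1\}$ for which the sets $x_i+B_i/10$ are disjoint. On such a set $m\le(11/10)^dm_i$, which gives (b).

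To $x=(1\pm t)y\in S$ attach $x^*=(1-\sigma)y$, where $\sigma=t/12$. By maximality, $x^*+B_{x^*}/10$ meets some $x_i+B_i/10$. Lemma 4(a) then gives $B_{x^*}\subset\frac{11}9B_i$ and $x^*\in x_i+\frac29B_i$. Assign $x$ to $S_i$ for the first $i$ with $x^*\in x_i+\frac29B_i$. For this $i$,
$$\tfrac79B_i\subset B_{x^*}\subset\tfrac{11}9B_i,\qquad x^*+\tfrac15B_{x^*}\subset W_i:=x_i+\tfrac12B_i.$$
Since $x-x^*\in13B_{x^*}$ by Lemma 4(b), (a) follows.

If $z\in W_i$, then $x_i+B_i/10$ lies in $z+\frac65B_z$ and has volume at least $15^{-d}m(z)$. So no point belongs to more than $18^d$ of the $W_i$.

*Part B.* Let $K$ be admissible with gauge $p_K$, and put
$$E_K=\{x:\ 1/2\le p(x)<1,\ |p_K(x)-p(x)|\ge1-p(x)\}.$$
If $(1-t)y\in E_K$, then $t\le|p_K(y)-1|$. As $p_K\le2$ on $\partial K_0$,
$$|E_K|\le d\int|p_K-1|\,\mathrm d\nu\le2d\int|p_K^{-d}-1|\,\mathrm d\nu=2d\,|K\triangle K_0|.$$

Let $x=(1\pm t)y\in S_i\cap(K\triangle K_0)$ and $Q=x^*+B_{x^*}/5$. By Lemma 4(b), $0<1-p\le2\sigma$ on $Q$. Thus a point of $Q$ is in $E_K$ whenever $p_K\ge1$ or $p_K\le1-4\sigma$ there.

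Case (i): $x=(1-t)y\notin K$. Then $p_K(x^*)>1$. By convexity, one of any two points $x^*\pm z\in Q$ is in $E_K$.

Case (ii): $x=(1+t)y\in K$. Then $p_K(x^*)\le1/(1+t)\le1-8\sigma$. For $x^*+z\in Q$, either $p_K(x^*+z)\ge1$, or $p_K(x^*+z/2)\le1-4\sigma$.

In both cases $|Q|\le(1+2^d)|E_K\cap Q|$, so $m_i\le C|E_K\cap W_i|$. Summing and using the bounded overlap proves (c). ■

**Lemma 6.** *Let $g_0\le\Lambda$, let $\zeta$ be a Borel function with $|\zeta|\le H$, and let $\tau>0$. For large $n$ there is a random variable $R_n\ge0$ such that almost surely, for all admissible $K$,*
$$|(P_n-P)(\zeta\mathbf 1_{K\triangle K_0})|\le\tau\Lambda|K\triangle K_0|+R_n,\qquad \mathrm ER_n\le C\Lambda\,w\Big(\frac1{n\Lambda}\Big).$$
*The constant $C$ depends only on $K_0$, $H$ and $\tau$.*

*Proof.* Put $N_i=n\Lambda m_i$ and $\tau'=\tau/C$, with $C$ from Lemma 5(c). We construct variables $Z_i$ that bound $n|(P_n-P)(\zeta\mathbf 1_{S_i\cap(K\triangle K_0)})|$ for all convex $K$ and satisfy

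$$\mathrm E(Z_i-\tau'N_i)^+\le CN_ie^{-cN_i}.\tag{3}$$

Case (i): $N_i\le1$. Take $Z_i=Hn(P_n+P)(S_i)$, whose mean is at most $CN_i$.

Case (ii): $N_i>1$. Let $D=x_i+17B_i$ and $\delta>0$. There are pairs of Borel sets $I_j\subset O_j\subset D$, their number depending only on $d$ and $\delta$, such that $|O_j\setminus I_j|\le\delta|D|$ and each $K\cap D$ lies between one pair. Indeed, John's theorem lets us map $D$ affinely into a cube of comparable volume. We then use inner and outer unions of grid cubes, since only $O(k^{d-1})$ of $k^d$ grid cubes meet the boundary of a convex set. Take
$$Z_i=\max_j\Big\{n\big|(P_n-P)(\zeta\mathbf 1_{S_i\cap(I_j\triangle K_0)})\big|+Hn\big|(P_n-P)(O_j\setminus I_j)\big|\Big\}+2Hn\Lambda\delta|D|.$$
Fix $\delta$ so that the last term is at most $\tau'N_i/2$. The finitely many centred sums have bounded terms and variances at most $CN_i$. Bernstein's inequality gives $\Pr(Z_i>\tau'N_i+x)\le Ce^{-c(N_i+x)}$ for $x\ge0$, and (3) follows.

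Now put $R_n=n^{-1}\sum_i(Z_i-\tau'N_i)^+$. Almost surely no observation is on $\partial K_0$, so Lemma 5(c) gives the first inequality. By (3), Lemma 5(b) and Lemma 4(c),
$$\mathrm ER_n\le C\Lambda\int_{K_0}e^{-cn\Lambda m(x)}\mathrm dx=C\Lambda\int_0^\infty e^{-u}w\Big(\frac u{cn\Lambda}\Big)\mathrm du\le C\Lambda\,w\Big(\frac1{n\Lambda}\Big).\qquad■$$

### 3.3 Asymptotic normality

From now on $\eta^0$ is regular and (C1) and (C2) hold. Maximizers are chosen measurably and labelled so that they converge to $\eta^0$.

Coretto and Hennig noted that the endpoints of the supports rule out asymptotic normality of the full estimator. In parametric models with jumps, the smooth parameters can still be asymptotically normal (Chernoff and Rubin (1956)). For $d\ge2$ the jump set is infinite-dimensional, and its shape turns out to matter.

Let $\lambda_k=\pi_k/|K_k|$ be the uniform density levels. Let $\gamma$ collect the Gaussian weights, means and free covariance entries, and let $f_\gamma$ be the second sum in (1). Put $f_0=f_{\gamma^0}$, $\beta=(\lambda,\gamma)$ and $\mathbf K=(K_1,\dots,K_q)$. We drop the normalization by a device of Silverman (1982):
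$$g_{\beta,\mathbf K}=\sum_k\lambda_k\mathbf 1_{K_k}+f_\gamma,\qquad M_n(\beta,\mathbf K)=P_n\log g_{\beta,\mathbf K}-\int g_{\beta,\mathbf K}.$$
Multiplying a probability density by $a$ adds $\log a-a+1\le0$ to $M_n$, and leaves the sizes unchanged. By Theorem 2 and (C2), almost surely for large $n$, $(\hat\beta,\hat{\mathbf K})$ therefore maximizes $M_n$ over a fixed neighbourhood of $(\beta^0,\mathbf K^0)$, with $\beta$ free.

Let $\tilde\beta$ and $\tilde\pi_k=\tilde\lambda_k|K_k^0|$ be the ML-estimators over $\Gamma_n$ with $\mathbf K$ fixed at $\mathbf K^0$. By the proof of Theorem 2 they exist eventually and are consistent. Write
$$\dot g=\nabla_\beta g_{\beta,\mathbf K^0}\big|_{\beta^0},\qquad\psi=\dot g/g_0,\qquad J=P\psi\psi^\top.$$
Let $\beta^*$ be $\beta^0$ with the mean and covariance entries replaced by zero, and put $\Omega=J^{-1}-\beta^*\beta^{*\top}$.

**Lemma 7.** *The matrix $J$ is positive definite, and $\nabla^2_\beta M_n(\beta,\mathbf K^0)\to-J$ in probability, uniformly on balls shrinking to $\beta^0$. Moreover*

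$$\tilde\beta-\beta^0=J^{-1}(P_n-P)\psi+o_P(n^{-1/2}),\qquad\sqrt n(\tilde\beta-\beta^0)\Rightarrow N(0,\Omega).\tag{4}$$

*Proof.* A directional derivative of $\pi_l\varphi(\cdot;\mu_l,\Sigma_l)$ is a polynomial of degree at most two times $\varphi(\cdot;\mu_l,\Sigma_l)$. The highest nonzero order among the changes in $\Sigma_l$, $\mu_l$ and $\pi_l$ determines its leading term. So the map from directions to polynomials is injective, and by dimension it is bijective. If $e^\top\dot g=0$ almost everywhere, Lemma 1, applied outside the supports, shows that the $\gamma$-part of $e$ is zero. The $\lambda$-part is then zero by disjointness.

Near $\beta^0$, the first two derivatives of $\log g_{\beta,\mathbf K^0}$ are continuous in $\beta$ and bounded by $C(1+\|x\|^4)$. Also $\int g_{\beta,\mathbf K^0}$ is linear in $\beta$. The uniform law of large numbers gives the limit of the Hessian.

Since $\nabla M_n(\tilde\beta,\mathbf K^0)=0$ and $\nabla M_n(\beta^0,\mathbf K^0)=(P_n-P)\psi$, Taylor expansion gives the first part of (4). Finally $\beta^{*\top}\psi=1$, so $P\psi=J\beta^*$, which yields the covariance. ■

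The matrix $\Omega$ is the Cramér–Rao bound of the model with known supports.

Choose compact neighbourhoods $V_k$ of $\partial K_k^0$ such that the sets $K_k^0\cup V_k$ are disjoint. For $\mathbf K$ near $\mathbf K^0$ we have $K_k\triangle K_k^0\subset V_k$, and
$$M_n(\beta,\mathbf K)-M_n(\beta,\mathbf K^0)=\sum_kG_k(\beta,K_k),$$
where
$$G_k(\beta,K)=P_n\big[(\mathbf 1_K-\mathbf 1_{K_k^0})a_{k,\beta}\big]-\lambda_k(|K|-|K_k^0|),\qquad a_{k,\beta}=\log(1+\lambda_k/f_\gamma).$$
Thus $\hat K_k$ maximizes $G_k(\hat\beta,\cdot)$ over a fixed neighbourhood of $K_k^0$.

**Lemma 8.** *Fix $k$, and write $K_0=K_k^0$, $\hat K=\hat K_k$ and $\lambda=\lambda_k^0$. Let $A>1$ satisfy*

$$g_0\le A\lambda\ \text{ on }\mathbb R^d,\qquad f_0\ge\lambda/A\ \text{ on }\partial K_0.\tag{5}$$

*Put $\rho_n=\lambda\,w(1/(n\lambda))$, which has the order of $r_n(K_0)$. There are $C_1,c_1>0$, depending only on $K_0$ and $A$, such that*

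*(a) $\limsup\Pr\{\lambda|\hat K\triangle K_0|+P_n(\hat K\triangle K_0)>x\rho_n\}\le C_1/x$ for every $x>0$;*

*(b) $\liminf\Pr\{G_k(\hat\beta,\hat K)\ge c_1\rho_n\}\ge9/10$.*

*Proof.* Translate so that $0\in\operatorname{int}K_0$. Then $\hat K$ is eventually admissible.

*Part A.* Shrink $V_k$ so that $z=\lambda/f_0\in[1/A,2A]$ on it. Put $\xi=\mathbf 1_{\hat K}-\mathbf 1_{K_0}$, $\Delta=|\hat K\triangle K_0|$ and $a_0=\log(1+z)$. On $V_k$ we have $g_0=f_0+\lambda\mathbf 1_{K_0}$, so
$$P(\xi a_0)-\lambda\int\xi=-\lambda\int_{\hat K\setminus K_0}\Big(1-\frac{a_0}z\Big)-\lambda\int_{K_0\setminus\hat K}\Big(\frac{(1+z)a_0}z-1\Big).$$
Since $z/(1+z)<\log(1+z)<z$, this is at most $-3\kappa\lambda\Delta$ for some $\kappa=\kappa(A)>0$.

Apply Lemma 6 with $\Lambda=A\lambda$ to $\zeta=(1-2\cdot\mathbf 1_{K_0})a_0\mathbf 1_{V_k}$ and to $\zeta=1$. We obtain $R_n$ with $\mathrm ER_n\le C\rho_n$ and
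$$(P_n-P)(\xi a_0)\le\kappa\lambda\Delta+R_n,\qquad P_n(\hat K\triangle K_0)\le2A\lambda\Delta+R_n.$$
Now $\hat\lambda_k\to\lambda$, and $a_{k,\hat\beta}\to a_0$ uniformly on $V_k$. As $G_k(\hat\beta,K_0)=0$, for large $n$
$$0\le G_k(\hat\beta,\hat K)\le-2\kappa\lambda\Delta+R_n+o(1)\{\lambda\Delta+P_n(\hat K\triangle K_0)\}\le-\kappa\lambda\Delta+2R_n.$$
Markov's inequality gives (a).

*Part B.* Let $K'$ be the convex hull of the observations in $K_0$. It converges to $K_0$ almost surely, so eventually
$$G_k(\hat\beta,\hat K)\ge G_k(\hat\beta,K')=\hat\lambda_k|K_0\setminus K'|.$$
If $x\in K'$, every closed half-space containing $x$ contains an observation from $K_0$. By (BL1), $\Pr(x\in K')\le nA\lambda\operatorname{cap}(x)\le Cn\lambda\,m(x)$.

For $F=\{m\le\delta/(n\lambda)\}$ this gives $\mathrm E|F\cap K'|\le C\delta|F|$. Take $\delta=\min\{1,1/(20C)\}$. With probability at least $9/10$, $|K_0\setminus K'|\ge|F|/2$. By Lemma 4(c), $\lambda|F|\ge c\delta\rho_n$. ■

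**Theorem 3.** *Let $\eta^0$ be regular, assume (C1) and (C2), and put $r_n=\sum_kr_n(K_k^0)$. Then*
$$\|\hat\beta-\tilde\beta\|+\sum_{k\le q}|\hat\pi_k-\tilde\pi_k|+\sum_{k\le q}|\hat K_k\triangle K_k^0|=O_P(r_n).$$
*If $\sqrt n\,r_n\to0$, the ML-estimator is efficient and $\sqrt n(\hat\beta-\beta^0)\Rightarrow N(0,\Omega)$. This holds for all supports if $d\le2$, and in every dimension if the true supports are polytopes.*

*Proof.* For each $k$, (5) holds with some $A$. So Lemma 8(a) gives the bound on the supports. Put $U_n=\sum_k\nabla_\beta G_k(\hat\beta,\hat K_k)$. Since $\nabla_\beta a_{k,\beta}$ is bounded on $V_k$ for $\beta$ near $\beta^0$, the same lemma gives $U_n=O_P(r_n)$.

The two score equations are $\nabla M_n(\hat\beta,\mathbf K^0)+U_n=0$ and $\nabla M_n(\tilde\beta,\mathbf K^0)=0$. By Lemma 7,

$$U_n=(J+o_P(1))(\hat\beta-\tilde\beta).\tag{6}$$

Hence $\hat\beta-\tilde\beta=O_P(r_n)$. The bound for $\hat\pi_k=\hat\lambda_k|\hat K_k|$ follows. The remaining assertions follow from (4) and (BL2). ■

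**Remark 2.** In the univariate model of Coretto and Hennig, the endpoints are therefore estimated at rate $1/n$, and the other estimates differ by $O_P(1/n)$ from those with known endpoints. For $d=3$, $\hat\beta$ is always $\sqrt n$-consistent.

### 3.4 Necessity of the condition on the support

The fitted support gains likelihood of order $r_n$ by following the sample. If $f_0$ varies little along the boundary, this gain must show in the score for $\beta$.

**Theorem 4.** *Let $q=1$ and $\eta^0$ be regular, and assume (C1) and (C2).*

*(a) For every convex body $K_0$ and $A>1$ there is $\varepsilon>0$ with the following property. If $K_1^0=K_0$, (5) holds, and the oscillation of $f_0$ on $\partial K_0$ is at most $\varepsilon\lambda_1^0$, then for some $c>0$*
$$\liminf\Pr\{\|\hat\beta-\tilde\beta\|\ge c\,r_n(K_0)\}>1/2.$$

*(b) Let $s=2$, and let $K_1^0$ be an ellipsoid bounded by a density contour of the true Gaussian. Then for some $c>0$*
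$$\liminf\Pr\{\|\hat\gamma-\tilde\gamma\|\ge c\,n^{-2/(d+1)}\}>1/2.$$
*Thus the Gaussian parameters are not estimated efficiently if $d\ge3$, and not $\sqrt n$-consistently if $d\ge4$.*

*Proof. Part A.* Drop the index $k$, and put $\xi=\mathbf 1_{\hat K}-\mathbf 1_{K_0}$ and $\hat b=\hat\lambda/(\hat\lambda+f_{\hat\gamma})$. Differentiate $G(\cdot,\hat K)$ at $\hat\beta$ in two directions.

- Scaling $\lambda$ alone gives $P_n(\xi\hat b)-\hat\lambda\int\xi$.
- Scaling $\lambda$ and all Gaussian weights together leaves $a_\beta$ unchanged, and gives $-\hat\lambda\int\xi$.

Hence $|P_n(\xi\hat b)|+|\hat\lambda\int\xi|\le C_2\|U_n\|$, where $C_2$ depends on $\eta^0$.

We have $a_{\hat\beta}=\chi(f_{\hat\gamma}/\hat\lambda)\,\hat b$, with $\chi(u)=(1+u)\log(1+1/u)$. On $\partial K_0$ the ratio $f_0/\lambda^0$ lies in $[1/A,A]$ and oscillates by at most $\varepsilon$. Let $\chi_0$ be the value of $\chi(f_0/\lambda^0)$ at some boundary point. The set $\hat K\triangle K_0$ lies within $o(1)$ of $\partial K_0$, so on it
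$$|a_{\hat\beta}-\chi_0\hat b|\le C_3\varepsilon+o(1),$$
where $C_3$ depends only on $A$. Therefore
$$G(\hat\beta,\hat K)\le(\chi_0+1)C_2\|U_n\|+(C_3\varepsilon+o(1))\,P_n(\hat K\triangle K_0).$$

By Lemma 8, with probability at least $4/5-o(1)$ the left side is at least $c_1\rho_n$ and $P_n(\hat K\triangle K_0)\le10C_1\rho_n$. Take $\varepsilon=c_1/(20C_1C_3)$, which depends only on $K_0$ and $A$. On this event $\|U_n\|\ge c\rho_n$ for large $n$, and (6) proves (a).

*Part B.* Here $f_0$ is constant on $\partial K_0$, so (a) applies with $A$ large enough. Let $Q$ be a quadratic polynomial that is positive inside $K_0$ and zero on its boundary. By the proof of Lemma 7, there is a direction $e$ with zero $\lambda$-part and $e^\top\dot g=Qf_0$. Then
$$e^\top U_n=P_n\Big[\xi\Big(\frac1{\hat\lambda+f_{\hat\gamma}}-\frac1{f_{\hat\gamma}}\Big)e^\top\nabla_\beta f_{\hat\gamma}\Big]=o_P(r_n),$$
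because the last factor tends to zero uniformly on $\hat K\triangle K_0$.

By (6) and Theorem 3, $e^\top J(\hat\beta-\tilde\beta)=o_P(r_n)$. The coefficient of $\hat\lambda-\tilde\lambda$ in this expression is $\int_{K_0}Qf_0/g_0>0$. Hence
$$|\hat\lambda-\tilde\lambda|\le C\|\hat\gamma-\tilde\gamma\|+o_P(r_n).$$
Now (a) and (BL2) give the inequality in (b), and (4) gives its consequences. ■

**Corollary 1.** *Let $q=1$, $c_n\to0$ and $\log(1/c_n)=o(n/\log n)$, and let $K$ be a convex body. The ML-estimator of $\beta$ is efficient at every regular parameter with support $K$ if and only if $\sqrt n\,r_n(K)\to0$. It is efficient at every regular parameter if and only if $d\le2$.*

*Proof.* Sufficiency is Theorem 3. For necessity, give the Gaussians equal weights, fixed distinct means and covariance $\sigma^2I$. Choose $\pi_1$ so that $\pi_1/|K|=(1-\pi_1)\varphi(0;0,\sigma^2I)$. Then $f_0\le\lambda_1^0$ everywhere, and $f_0/\lambda_1^0\to1$ uniformly on $K$ as $\sigma\to\infty$. For large $\sigma$, Theorem 4(a) applies with $A=2$. For the last assertion take $K$ to be a ball and use (BL2). ■

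## 4 Efficient estimation in every dimension

The loss in Theorem 4 comes from observations near the boundary, and it can be avoided by only counting them. Sample splitting with a correction for the boundary is a known way to estimate volumes of supports (Korostelev and Tsybakov (1993)). We combine it with the likelihood.

Put $n_1=\lceil\sqrt n\rceil$ and $\delta=1/\log n$. For a body $K$, let $K[t]$ be its dilate by the factor $t$ about its centroid. Let $P_n'$ be the empirical measure of $X_{n_1+1},\dots,X_n$.

1. Compute the ML-estimator $(\check\beta,\check{\mathbf K})$ from $X_1,\dots,X_{n_1}$. Put $T_k=\check K_k[1+\delta]\setminus\check K_k[1/(1+\delta)]$ and $T=\bigcup T_k$.

2. Let $\bar\beta=(\bar\lambda,\bar\gamma)$ maximize, over $\|\beta-\check\beta\|\le\delta$,
$$M_n'(\beta)=P_n'\big(\mathbf 1_{T^c}\log g_{\beta,\check{\mathbf K}}\big)-\int_{T^c}g_{\beta,\check{\mathbf K}}.$$

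3. Estimate the uniform weights by
$$\bar\pi_k=\bar\lambda_k|\check K_k\setminus T_k|+P_n'(T_k)-\int_{T_k}f_{\bar\gamma}.$$

These steps are well defined with probability tending to one. Otherwise the estimator may be defined arbitrarily.

**Theorem 5.** *Let $\eta^0$ be regular and assume (C1) and (C2). For every $d$ and all convex supports,*
$$\bar\beta-\tilde\beta=o_P(n^{-1/2}),\qquad\bar\pi_k-\tilde\pi_k=o_P(n^{-1/2})\quad(k\le q).$$
*In particular $\sqrt n(\bar\beta-\beta^0)\Rightarrow N(0,\Omega)$.*

*Proof. Part A.* Suppose two convex bodies $K,K'$ both contain the ball $B$ of radius $b$ about the origin, and that $x\in K\setminus(1+\delta)K'$, with $\delta\le1$. The ball $(1-\delta/3)x+(\delta/3)B$ lies in $K$. On it the gauge of $K'$ exceeds $(1-\delta/3)(1+\delta)-\delta/3\ge1$. Hence $|K\setminus K'|\ge c(b\delta)^d$.

Apply this in both directions to $\check K_k$ and $K_k^0$, with origin at the centroid of $\check K_k$. By Theorem 2, $b$ can be taken fixed. By Theorem 3 and (BL2), $|\check K_k\triangle K_k^0|=o_P(\delta^d)$. So with probability tending to one,
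$$\check K_k[1/(1+\delta)]\subset K_k^0\subset\check K_k[1+\delta]\quad\text{for all }k,$$
and the outer sets are disjoint and lie in a fixed ball. We work on this event. There $g_{\beta,\check{\mathbf K}}=g_{\beta,\mathbf K^0}$ on $T^c$ for all $\beta$. Also $|T|=o_P(1)$, and $\|\check\beta-\beta^0\|=o_P(\delta)$ by Theorem 3 and (4).

*Part B.* The set $T$ is independent of $P_n'$. A conditional variance bound gives $(P_n'-P)(\psi\mathbf 1_T)=o_P(n^{-1/2})$. Since $n_1=o(n)$,
$$\nabla M_n'(\beta^0)=(P_n'-P)(\psi\mathbf 1_{T^c})=(P_n-P)\psi+o_P(n^{-1/2}).$$
Removing $T$ changes the Hessian by at most $C\{P_n'(T)+|T|\}=o_P(1)$. By Lemma 7, $\nabla^2M_n'\to-J$ uniformly on the ball in step 2.

Comparing $M_n'(\bar\beta)$ with $M_n'(\beta^0)$ gives $\bar\beta-\beta^0=O_P(n^{-1/2})$. So, with probability tending to one, $\bar\beta$ is interior to the ball and is a stationary point. Taylor expansion shows that it has the same expansion (4) as $\tilde\beta$.

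*Part C.* We have $\check K_k\setminus T_k=K_k^0\setminus T_k$ and $P(T_k)=\int_{T_k}f_0+\lambda_k^0|K_k^0\cap T_k|$. Therefore
$$\bar\pi_k-\bar\lambda_k|K_k^0|=(P_n'-P)(T_k)-\int_{T_k}(f_{\bar\gamma}-f_0)-(\bar\lambda_k-\lambda_k^0)|K_k^0\cap T_k|.$$
Each term is $o_P(n^{-1/2})$, because $|T_k|=o_P(1)$. Finally, $\bar\lambda_k|K_k^0|=\tilde\pi_k+o_P(n^{-1/2})$ by Part B. ■

## 5 Conclusion

Under (C1), the strong consistency of ML-estimation in regular Gaussian/uniform mixtures extends from intervals on the line to arbitrary convex supports in $\mathbb R^d$. Under (C2) as well, not knowing the supports costs nothing asymptotically for the remaining parameters. The ML-estimator reaches this bound in dimensions one and two, and for polytopes such as hyperrectangles. For ellipsoids it can miss the bound from dimension three on, and the censored refit repairs this.

The results are pointwise in the true parameter and concern global maximizers, for which we give no algorithm. Theorem 4 does not settle whether efficiency fails at every parameter with $\sqrt n\,r_n\not\to0$. Limit laws for overlapping true supports, and the estimation of $q$ and $s$, are not treated.
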